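# ROLE OF THE NUMBER OF CLASSES IN GENERALIZATION OF 3-LAYER RELU NETWORKS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Unit-wise capacity bounds charge each hidden unit for the Euclidean norm of its outgoing weights. The original two-layer bound carries a factor $\sqrt c$ for $c$ classes, while its proposed three-layer extension has no dependence on $c$. We show that the correct factor is $\sqrt{\log c}$, up to absolute constants. The upper bound has no logarithm of the sample size or the width, and follows from a new contraction inequality for maxima. The lower bound uses an error-correcting code and needs only $O(\log c)$ hidden units.

## 1 INTRODUCTION AND RELATED WORK

A classifier can be large because its hidden layers are wide or because it has many outputs. Neyshabur et al. (2018) addressed width by bounding the Rademacher complexity of a two-layer network by a sum, over hidden units, of *unit impact* times *unit capacity*. Their bound grows as $\sqrt c$ with the number of classes. Singh et al. (2024) proposed a three-layer version in which $c$ does not appear. Covering arguments for linear classifiers give a third answer, $\log^{3/2}(mc)$ for $m$ examples (Lei et al., 2019).

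We ask what additional classes cost when every unit impact and unit capacity is held fixed. We first prove that the cost is at most a factor $O(\sqrt{\log c})$. We then construct networks that attain this factor. To our knowledge, both statements are new even for linear classifiers.

## 2 MULTI-CLASS GENERALIZATION OF THREE-LAYER RELU NETWORKS

Following Singh et al. (2024), let $f(\mathbf x)=\mathbf W[\mathbf V[\mathbf U\mathbf x]_+]_+$, with $\mathbf U\in\mathbb R^{h_1\times d}$, $\mathbf V\in\mathbb R^{h_2\times h_1}$, $\mathbf W\in\mathbb R^{c\times h_2}$ and $c\ge2$. The class $\mathcal F_\Pi$ has parameters in

$$\Pi=\big\{(\mathbf W,\mathbf V,\mathbf U):\ \|\mathbf w_j\|\le\delta_j,\ \ |v_{j,i}-v^0_{j,i}|\le\beta_{j,i},\ \ \|\mathbf u_i-\mathbf u_i^0\|\le\alpha_i\big\},$$

where $\mathbf w_j$ is a column of $\mathbf W$ and $\mathbf u_i$ is a row of $\mathbf U$. The margin is $\mu=f(\mathbf x)[y]-\max_{y'\ne y}f(\mathbf x)[y']$, and the ramp loss is $\ell_\gamma=\min\{1,[1-\mu/\gamma]_+\}$.

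Let $S=\{(\mathbf x_k,y_k)\}_{k=1}^m$ be a training set whose inputs are the columns of $\mathbf X$, and let $\sigma$ be uniform on $\{\pm1\}^m$. For a bounded set $T\subset\mathbb R^m$ we write

$$b(T)=\mathbb E\sup_{g\in T}|\langle\sigma,g\rangle|,\qquad \mathcal R_S(\ell_\gamma\circ\mathcal F_\Pi)=\frac1m\mathbb E\sup_{f\in\mathcal F_\Pi}\sum_k\sigma_k\ell_\gamma(f(\mathbf x_k),y_k).$$

The symbols $\lesssim$ and $\gtrsim$ hide only absolute constants.

### 2.1 Preliminary Investigation

Let $G_j\subset\mathbb R^m$ be the set of activation vectors that unit $j$ of the second hidden layer can produce on $S$. The total of impact times capacity is $\sum_j\delta_jb(G_j)$. Its explicit counterpart is the sum over paths

$$P=\sum_{j=1}^{h_2}\delta_j\sum_{i=1}^{h_1}\big(|v^0_{j,i}|+\beta_{j,i}\big)\big(\alpha_i\|\mathbf X\|_F+\|\mathbf u_i^0\mathbf X\|\big).$$

From their Lemma 1, Singh et al. (2024) derive the bound $6\sqrt2P/(\gamma m)$ with the terms $|v^0_{j,i}|$ omitted. They then relax it to a product of Frobenius norms. The omission is not valid: when $\beta=0$ their bound vanishes, although $\mathbf W$ can still change the loss. We therefore keep these terms. The dependence on $c$ is a separate question, which remains when $\mathbf V^0=0$.

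### 2.2 Generalization Bound

Fix a list $\mathcal E$ of fewer than $2c$ vectors in $\{\pm1\}^c$ such that a uniform $\varepsilon\in\mathcal E$ satisfies $\mathbb E\,\varepsilon\varepsilon^\top=\mathbf I$. The rows of a Sylvester–Hadamard matrix, truncated to $c$ coordinates, will do. An *offset* is a vector in $[-\infty,\infty)^c$ with at least one finite entry, and $\max z$ denotes the largest entry of $z$.

Our key lemma controls the maximum of $c$ outputs through their signed sums. All proofs are in the Appendix.

**Lemma 1.** *Let $T\subset\mathbb R^m$ be bounded, and let $\mathcal M$ be a set of $c\times m$ matrices $F$ with columns $F_k$. Suppose that for every $F\in\mathcal M$ and $\varepsilon\in\mathcal E$ we have $F^\top\varepsilon\in r(F,\varepsilon)\,T$, where $r\ge0$ and $\mathbb E_\varepsilon\, r(F,\varepsilon)^2\le1$. Then, for any offsets $a_1,\dots,a_m$,*

$$\mathbb E\sup_{F\in\mathcal M}\sum_{k=1}^m\sigma_k\max(a_k+F_k)\lesssim\sqrt{\log c}\;b(T).$$

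**Theorem 1.** *For every $\Pi$, every training set $S$ and every $\gamma>0$,*

$$\mathcal R_S(\ell_\gamma\circ\mathcal F_\Pi)\lesssim\frac{\sqrt{\log c}}{\gamma m}\sum_{j=1}^{h_2}\delta_j\,b(G_j)\lesssim\frac{\sqrt{\log c}}{\gamma m}\,P.$$

The first inequality does not use the form of the hidden layers, so it holds at any depth. Neither bound can be improved in its dependence on $c$.

**Theorem 2.** *For every sufficiently large $c$ and every $m\ge c$, there are $S$, $\gamma$ and $\Pi$, with $\mathbf V^0=0$ and $d=h_1=h_2\lesssim\log c$, such that*

$$\mathcal R_S(\ell_\gamma\circ\mathcal F_\Pi)\gtrsim\frac{\sqrt{\log c}}{\gamma m}\,P>0.$$

Thus Lemma 1 of Singh et al. (2024) fails for large $c$ even when $\mathbf V^0=0$, whatever absolute constant is used in it. The same proofs settle the linear case.

**Corollary 1.** *On inputs of norm at most one, in any dimension, the class $\{\mathbf x\mapsto\max(\mathbf W\mathbf x):\|\mathbf W\|_F\le1\}$ has Rademacher complexity $\lesssim\sqrt{(\log c)/m}$. This order is attained for all sufficiently large $c$ and all $m\ge c$.*

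In particular, maxima of $c$ linear functions, each of norm at most one, have complexity $O(\sqrt{c\log c/m})$.

## 3 CONCLUSION AND FUTURE WORK

With unit impacts and capacities fixed, the worst-case cost of $c$ classes is $\Theta(\sqrt{\log c})$. Our constants are large, and we make no numerical claim about trained networks. Theorem 2 concerns the sum over paths. We leave open whether the larger product of three Frobenius norms admits a bound independent of $c$ when $\mathbf V^0=0$.

## A APPENDIX

### A.1 Related Work

The vector contraction inequality of Maurer (2016) uses an independent sign for each example and each class, which costs $\sqrt c$ under Euclidean constraints. Lei et al. (2019) and Foster & Rakhlin (2019) exploit Lipschitz continuity in the maximum norm, at the price of powers of $\log m$. Attias & Kontorovich (2024) bound the fat-shattering dimension of maxima of linear functions, which also leaves powers of $\log m$ in the Rademacher bound. Magen & Shamir (2023), Daniely & Granot (2024) and Lei & Xie (2026) study width and initialization in shallow networks.

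Logarithmic lower bounds for the VC dimension of unions are due to Eisenstat & Angluin (2007) and, for halfspaces, Csikós et al. (2019). A norm-based lower bound additionally needs a constant normalized margin. We obtain one from a code defined by local constraints, in the manner of Tanner (1981).

The upper bound borrows several ideas:

- chaining of mutual information (Asadi et al., 2018; Zhou et al., 2022);
- short unbiased descriptions of a network (Daniely & Granot, 2019);
- comparison of maxima through the softmax (Chernozhukov et al., 2013);
- Richardson extrapolation for removing bias.

Step 3 of Appendix A.4 is an information-theoretic analogue of the ellipsoid theorem in Talagrand (2014).

### A.2 Standard Results

Write $\Lambda=\log c$, and let $|\zeta|$ be the maximum norm of $\zeta\in\mathbb R^c$. Shannon entropy is $\operatorname{Ent}$ and mutual information is $I$.

**(F1) Decomposition.** Let $T\subset\mathbb R^m$ be finite, with $0\in T$ and $b(T)\le1$. There is an absolute constant $C_0$ such that each $g\in T$ is a finite sum $g=g^*+\sum_{n\ge1}d_n(g)$ with

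$$\|g^*\|_1\le C_0,\qquad\sum_n2^{n/2}\|d_n(g)\|\le C_0,\qquad\#\{d_n(g):g\in T\}\le2^{2^{n+1}}.$$

This combines the theorem of Bednorz & Latała (2014) with the majorizing measure theorem (Talagrand, 2014). The $d_n$ are the chaining increments.

**(F2) Contraction** (Ledoux & Talagrand, 1991). Applying 1-Lipschitz maps to the coordinates of $T$ does not increase $\mathbb E\sup_T\langle\sigma,g\rangle$. If the maps fix zero, they increase $b(T)$ by at most a factor of two.

**(F3) Moments** (Latała & Oleszkiewicz, 1994). $\mathbb E\sup_T\langle\sigma,g\rangle^2\le2b(T)^2$.

**(F4) Poisson variance** (Last & Penrose, 2017). Suppose adding a point $\zeta$ changes a statistic by at most $D(\zeta)$. Under a Poisson sample of intensity $\nu$, its variance is at most $\int D^2d\nu$.

**(F5) Change of measure.** For a square-integrable random vector $Z$ and $\lambda>0$,

$$\mathbb E\langle\sigma,Z\rangle\le I(\sigma;Z)/\lambda+\lambda\,\mathbb E\|Z\|^2/2.$$

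This is the Donsker–Varadhan inequality applied to $\lambda\langle\sigma,Z\rangle-\lambda^2\|Z\|^2/2$.

### A.3 Estimating a Maximum

The largest coordinate of a mean vector can be estimated from $t$ bounded samples with squared error $O(\Lambda/t)$. The next lemma shows that, over many scales of $t$, the factor $\Lambda$ need only be paid once.

**Lemma 2.** *For each $t\in\{4^\ell:\ell\in\mathbb Z\}$ there is a randomized estimator $M_t$, computed from an offset $a$ and a finite multiset in $\mathbb R^c$, with the following property. Let $\nu$ be a finite, finitely supported measure on $\mathbb R^c$, and put $z=a+\int\zeta\,d\nu$ and $v=\int|\zeta|^2d\nu$. If $M_t$ receives a Poisson sample of intensity $t\nu$, then for any $L$ distinct values of $t$,*

$$\sum_t t\,\mathbb E(M_t-\max z)^2\lesssim(L+\Lambda)\,v.$$

*Proof.* Let $\operatorname{sm}_\tau(z)=\tau\log\sum_ye^{z_y/\tau}$, with $\operatorname{sm}_0=\max$. This function is at least $\max z$. It is 1-Lipschitz in $z$ for $|\cdot|$ and $\Lambda$-Lipschitz in $\tau$. Its third derivative in direction $\zeta$ is a third central moment divided by $\tau^2$, so has absolute value at most $8|\zeta|^3/\tau^2$.

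**Step 1: choosing the temperature.** Define

$$\Psi(\theta,t)=\int\min\{|\zeta|^2/\theta,\ \sqrt t\,|\zeta|\}\,d\nu,\qquad K(t)=\inf_{\theta>0}\{\theta\Lambda+\Psi(\theta,t)\},\qquad\theta_t=K(t)/\Lambda.$$

The function $K$ is nondecreasing, and

$$K(t)\le\min\Big\{2\sqrt{v\Lambda},\ \sqrt t\int|\zeta|\,d\nu\Big\},\qquad\Psi(\theta_t,t)\le K(t).\tag{1}$$

For the last inequality, any $\theta$ that attains the infimum within $\eta$ is at most $\theta_t+\eta/\Lambda$, and $\Psi$ is continuous and nonincreasing in $\theta$.

Given the sample $(\zeta_i)$, define $\hat\Psi$ and $\hat K$ by replacing $\nu$ with $t^{-1}$ times the counting measure of the sample. Put

$$E_t=\operatorname{sm}_{\hat K(t)/(\Lambda\sqrt t)}\Big(a+\frac1t\sum_i\zeta_i\Big),\qquad M_t=2E_t-E_{t/4}.$$

Here $E_{t/4}$ uses the subsample that retains each point with probability $1/4$. If $v=0$ the estimator is exact. Assume $v>0$, so that $\theta_t>0$.

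Since $\min\{x^2/\theta,\sqrt t\,x\}=\sqrt t\,x\int_0^1\mathbf 1\{x>u\theta\sqrt t\}\,du$,

$$|\hat K(t)-K(t)|\le\frac1{\sqrt t}\sup_{s\ge0}\Big|\sum_i|\zeta_i|\mathbf 1\{|\zeta_i|>s\}-t\int_{|\zeta|>s}|\zeta|\,d\nu\Big|.$$

The supremum is over partial sums of independent centered variables with total variance $tv$. Doob's inequality gives $\|\hat K(t)-K(t)\|_{L^2}\le2\sqrt v$.

Let $\xi_t=t^{-1}\sum_i\zeta_i-\int\zeta\,d\nu$, and define the normalized bias

$$B(t)=\sqrt t\,\big(\mathbb E\operatorname{sm}_{\theta_t/\sqrt t}(z+\xi_t)-\max z\big).$$

By (F4), the softmax in this formula has variance at most $v/t$. Hence $\|E_t-\max z-B(t)/\sqrt t\|_{L^2}\le3\sqrt{v/t}$, and so

$$\sqrt t\,\|M_t-\max z\|_{L^2}\le12\sqrt v+2|B(t)-B(t/4)|.\tag{2}$$

**Step 2: the bias is almost decreasing.** Fix $t$. Put $\tau=\theta_t/\sqrt t$ and

$$\varphi(x)=\operatorname{sm}_{\tau/2}(z+x),\qquad R(x,\zeta)=\varphi(x+\zeta)-\varphi(x)-\langle\nabla\varphi(x),\zeta\rangle.$$

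Let $N,N'$ be independent centered compound Poisson processes with jump measure $\nu$. The vector $x_u=N_{4tu}/(4t)+N'_{t(1-u)}/(2t)$ has the law of $\xi_t/2$ at $u=0$ and of $\xi_{4t}$ at $u=1$. Differentiating the Poisson intensities gives

$$\frac d{du}\mathbb E\varphi(x_u)=t\,\mathbb E\int\Big[4R\Big(x_u,\frac\zeta{4t}\Big)-R\Big(x_u,\frac\zeta{2t}\Big)\Big]d\nu.$$

The quadratic Taylor terms in the bracket cancel, so it is $O(|\zeta|^3/(t^3\tau^2))$. By Lipschitz continuity it is also $O(|\zeta|/t)$. Therefore

$$\sqrt t\,\big|\mathbb E\varphi(\xi_{4t})-\mathbb E\varphi(\xi_t/2)\big|\lesssim\Delta(t):=\int\min\Big\{\frac{|\zeta|^3}{\theta_t^2\sqrt t},\ \sqrt t\,|\zeta|\Big\}d\nu.$$

Next,

$$\varphi(\xi_t/2)=\tfrac12\operatorname{sm}_\tau(2z+\xi_t)\le\tfrac12\max z+\tfrac12\operatorname{sm}_\tau(z+\xi_t).$$

Finally, replacing the temperature in $B(4t)$ by $\tau/2$ changes $B(4t)$ by at most $K(4t)-K(t)$. These three facts give

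$$B(4t)-B(t)\le K(4t)-K(t)+O(\Delta(t)).\tag{3}$$

**Step 3: summing over scales.** Consider all scales up to an arbitrary last one, and group them by the integer $i$ with $2^{i-1}<K(t)\le2^i$. If $t'$ is the largest scale in a group, then $\theta_t\ge\theta_{t'}/2$ throughout that group. Since $\sqrt t$ runs over powers of two, summing geometric series gives

$$\sum_{t\text{ in the group}}\Delta(t)\lesssim\int\min\{|\zeta|^2/\theta_{t'},\ \sqrt{t'}\,|\zeta|\}\,d\nu\le K(t')\le2^i,$$

where we used (1). Summing over groups gives $\sum_t\Delta(t)\lesssim\sqrt{v\Lambda}$.

By (1) and (3), the upward increments of $B$ sum to $O(\sqrt{v\Lambda})$. Jensen's inequality gives $B\ge0$, and $B(t)\le3\sqrt t\int|\zeta|\,d\nu\to0$ as $t\to0$. The downward increments therefore sum to no more than the upward ones, so

$$\sum_t|B(t)-B(t/4)|\lesssim\sqrt{v\Lambda}.$$

Squaring (2) and summing proves the lemma. □

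### A.4 Proof for Lemma 1

*Proof.* We may assume $b(T)=1$, since $b(T)=0$ forces $F=0$. It suffices to bound $\mathbb E\sum_k\sigma_k\max(a_k+F_k)$ for an arbitrary selection $F=F(\sigma)\in\mathcal M$.

Write $F^\top\varepsilon=rg$ with $g\in T$, where $\varepsilon$ is independent of $\sigma$. Replace $r$ by $\lfloor r\rfloor+1$ and shrink $g$ accordingly. Now $r$ is a positive integer with $\mathbb E_\varepsilon r^2\le4$. The finitely many vectors $g$ that occur, together with zero, satisfy the hypothesis of (F1).

**Step 1: splitting the matrix into blocks.** For $j\ge0$, let $\mathcal N_j(g)$ be the set of $n$ with

$$C_04^{-j-1}<2^{-n/2}\|d_n(g)\|\le C_04^{-j}.$$

Put $\kappa_j=\sum_{n\in\mathcal N_j}2^n$ and $q^j=q^j(\sigma,\varepsilon)=r\sum_{n\in\mathcal N_j}d_n(g)$. Then $\sum_j4^{-j}\kappa_j\le4$ by (F1), and $\|q^j\|\lesssim r4^{-j}\sqrt{\kappa_j}$.

The binary expansion of $\kappa_j$ determines $\mathcal N_j$. Given $r$ and $\kappa_j$, the vector $q^j$ therefore has at most $4^{\kappa_j}$ possible values. A nonnegative integer variable with mean $s$ has entropy at most $(1+s)\log2$. Setting $p_j=4^{-j}(1+\mathbb E\,r^2\kappa_j)$, we obtain

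$$\sum_jp_j\lesssim1,\qquad\mathbb E\|q^j\|^2\lesssim4^{-j}p_j,\qquad\operatorname{Ent}(q^j\mid\varepsilon)\lesssim4^jp_j.\tag{4}$$

Since $\mathbb E\,\varepsilon\varepsilon^\top=\mathbf I$,

$$F=F^*+\sum_jF^j,\qquad F^*=\mathbb E_\varepsilon[r\varepsilon(g^*)^\top],\qquad F^j=\mathbb E_\varepsilon[\varepsilon(q^j)^\top].$$

We have $\sum_k|F^*_k|\le\mathbb E_\varepsilon\,r\|g^*\|_1\le2C_0$, so deleting $F^*$ costs $O(1)$. It remains to show that

$$\mathbb E\langle\sigma,\Phi\rangle\lesssim\sqrt\Lambda,\qquad\text{where }\Phi_k=\max\Big(a_k+\sum_jF^j_k\Big).$$

The matrix $F^j$ is determined by the fewer than $2c$ vectors $q^j(\sigma,\varepsilon)$, $\varepsilon\in\mathcal E$. Thus (4) gives

$$\operatorname{Ent}(F^j)\lesssim c\,4^jp_j,\qquad\mathbb E\sum_k|F_k^j|^2\lesssim4^{-j}p_j.\tag{5}$$

**Step 2: approximating $\Phi$.** Let $L=\lceil\log_2c\rceil$. For $e\ge0$, epoch $e$ consists of the levels $eL<\ell\le(e+1)L$. During this epoch, block $j$ is

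- *known* if $j\le(e-1)L$;
- *active* if $(e-1)L<j\le(e+1)L$;
- *dropped* otherwise.

Let $A_e$ list the known matrices $F^j$, and let $\pi_e$ be the sum of $p_j$ over active blocks. Each block is active in at most two epochs, so $\sum_e\pi_e\lesssim1$.

For each active $j$ and each $\varepsilon\in\mathcal E$, draw an independent Poisson count with mean $t4^{-j}/|\mathcal E|$, independently of $\sigma$. Let $Y_t$ record these counts, together with $q^j(\sigma,\varepsilon)$ for each pair whose count is positive. At level $\ell$ put

$$O_\ell=(A_e,Y_{4^\ell}),\qquad D_\ell=\mathbb E\big\|\Phi-\mathbb E[\Phi\mid O_\ell]\big\|^2.$$

Fix $\sigma$ and $k$, and turn each occurrence of $(j,\varepsilon)$ into the point $4^jq_k^j\varepsilon$. This gives a Poisson sample of intensity $t\nu_k$, where

$$\int\zeta\,d\nu_k=\sum_{j\text{ active}}F_k^j,\qquad v_k:=\int|\zeta|^2d\nu_k=\sum_{j\text{ active}}4^j\,\mathbb E_\varepsilon(q_k^j)^2.$$

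By (4), $\mathbb E\sum_kv_k\lesssim\pi_e$. Apply Lemma 2 with the offset $a_k+\sum_{j\text{ known}}F_k^j$. The resulting estimators use only $O_\ell$ and independent randomness, so their total mean squared error for $\Phi$ is at least $D_\ell$.

These estimators ignore the dropped blocks. By (5), this adds an $L^2$ error of at most a constant times $\sum_{j>\ell}2^{-j}\sqrt{p_j}$, and

$$\sum_\ell4^\ell\Big(\sum_{j>\ell}2^{-j}\sqrt{p_j}\Big)^2\le\sum_\ell\sum_{j>\ell}2^{\ell-j}p_j\lesssim1.$$

Summing Lemma 2 over examples and epochs yields

$$\sum_{\ell\ge1}4^\ell D_\ell\lesssim1+(L+\Lambda)\sum_e\pi_e\lesssim\Lambda.\tag{6}$$

**Step 3: reducing the information.** Within epoch $e$, put $I_e(t)=I(\sigma;Y_t\mid A_e)$. The variable $A_e$ is a function of $\sigma$, the counts are independent of $\sigma$, and a pair $(j,\varepsilon)$ occurs with probability at most $t4^{-j}/|\mathcal E|$. Hence

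$$I_e(t)\le\operatorname{Ent}(Y_t\mid\text{counts})\le t\sum_{j\text{ active}}4^{-j}\operatorname{Ent}(q^j\mid\varepsilon)\lesssim t\pi_e.$$

Let $Y_t'$ be a conditionally independent copy of $Y_t$ given $\sigma$. Merging the two records produces a copy of $Y_{2t}$. The chain rule and data processing give

$$0\le I(Y_t;Y'_t\mid A_e)=2I_e(t)-I(\sigma;Y_t,Y_t'\mid A_e)\le2I_e(t)-I_e(2t).$$

After division by $t$, the right side is $2[I_e(t)/t-I_e(2t)/(2t)]$. These nonnegative terms telescope over powers of two, with sum $O(\pi_e)$.

Put $O'_\ell=(A_e,Y'_{4^\ell})$ and

$$J_\ell=I(O_\ell;O'_\ell)=\operatorname{Ent}(A_e)+I(Y_{4^\ell};Y'_{4^\ell}\mid A_e).$$

Block $j$ is known only at levels $\ell>j+L$. By (5) and the telescoping sum,

$$\sum_{\ell\ge1}4^{-\ell}J_\ell\lesssim c\,4^{-L}\sum_jp_j+\sum_e\pi_e\lesssim1.\tag{7}$$

Now draw $O''_\ell$ from the conditional law of $O'_\ell$ given $O_\ell$, using fresh randomness. Then $\sigma\to O_\ell\to O''_\ell$ is a Markov chain, and $(O_\ell,O''_\ell)$ has the law of $(O_\ell,O'_\ell)$.

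Write $\psi(o)=\mathbb E[\Phi\mid O_\ell=o]$ and $Z_\ell=\psi(O''_\ell)$. Data processing gives $I(\sigma;Z_\ell)\le J_\ell$. The equality of laws gives

$$\|\Phi-Z_\ell\|_{L^2}\le\|\Phi-\psi(O_\ell)\|_{L^2}+\|\psi(O_\ell)-\psi(O'_\ell)\|_{L^2}\le3\sqrt{D_\ell}.$$

**Step 4: chaining.** Generate the $Z_\ell$ conditionally independently given $\sigma$. Put $Z_0=(\max a_k)_k$, $J_0=0$ and $D_0=\mathbb E\|\Phi-Z_0\|^2$. By (5), $D_0\lesssim1$. Conditional independence gives $I(\sigma;Z_\ell,Z_{\ell-1})\le J_\ell+J_{\ell-1}$, and (6) gives $Z_\ell\to\Phi$ in $L^2$.

Apply (F5) to $Z_\ell-Z_{\ell-1}$ with $\lambda=4^\ell/\sqrt\Lambda$, and sum. By (6) and (7),

$$\mathbb E\langle\sigma,\Phi\rangle\lesssim\sqrt\Lambda\sum_{\ell\ge0}4^{-\ell}J_\ell+\frac1{\sqrt\Lambda}\sum_{\ell\ge0}4^\ell D_\ell\lesssim\sqrt\Lambda.\qquad\square$$

### A.5 Proof of Theorem 1

*Proof.* Put $b_j=b(G_j)$ and $Q=\sum_j\delta_jb_j$. Units with $\delta_jb_j=0$ do not affect the outputs on $S$, so we delete them and assume $Q>0$. Define

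$$T=\Big\{\sum_j\lambda_jg_j:\ g_j\in G_j,\ \ \sum_j\lambda_j^2b_j/\delta_j\le Q\Big\}.$$

By Cauchy–Schwarz and (F3),

$$b(T)^2\le Q\sum_j\frac{\delta_j}{b_j}\,\mathbb E\sup_{g\in G_j}\langle\sigma,g\rangle^2\le2Q^2.$$

The output matrix of a network in $\mathcal F_\Pi$ is $F=\sum_j\mathbf w_jg_j^\top$ with $g_j\in G_j$. Thus $F^\top\varepsilon\in rT$, where

$$r^2=\frac1Q\sum_j\langle\mathbf w_j,\varepsilon\rangle^2\frac{b_j}{\delta_j},\qquad\mathbb E_\varepsilon r^2=\frac1Q\sum_j\|\mathbf w_j\|^2\frac{b_j}{\delta_j}\le1.$$

By (F2), we may replace the ramp loss by the margin at the cost of a factor $1/\gamma$. The margin is a difference of two maxima, one over $\{y_k\}$ and one over its complement. Each is of the form in Lemma 1, with offsets in $\{0,-\infty\}^c$. Since $\sigma$ is symmetric, two applications of that lemma give the first inequality.

For the second, apply (F2) at each hidden layer:

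$$b_j\le4\sum_i(|v^0_{j,i}|+\beta_{j,i})\,\mathbb E\sup_{\mathbf u_i}|\mathbf u_i\mathbf X\sigma|\le4\sum_i(|v^0_{j,i}|+\beta_{j,i})\big(\alpha_i\|\mathbf X\|_F+\|\mathbf u_i^0\mathbf X\|\big).$$

Hence $Q\le4P$. □

### A.6 Proof of Theorem 2

*Proof.* We build inputs on which one class can select about $\log c$ points with a constant normalized margin. There will be enough choices to select only points with positive Rademacher signs.

**Step 1: the code.** Let $s$ be the largest power of four with $2^{257s}\le c$, so that $s=\Theta(\log c)$. Put $n=16\sqrt s$, and let $\Gamma$ be the binary vector space with $n$ elements. For large $n$, the Gilbert–Varshamov bound provides a binary linear code of length $n$, codimension at most $2^{-12}n$ and distance at least $\eta n$. Here $\eta\in(0,1)$ is an absolute constant.

The cells $(g_1,g_2)\in\Gamma\times\Gamma$ lie on three families of lines: $g_1=g$, $g_2=g$ and $g_1+g_2=g$. We call $g$ the *index* of the line. Fix an ordering of each line. Let $\mathcal C$ be the space of binary arrays on $\Gamma\times\Gamma$ whose restrictions to all $3n$ lines belong to the code.

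For a subspace $H\subset\Gamma$ of codimension four, let $\mathcal C_H$ consist of the arrays in $\mathcal C$ supported on $H\times H$. This square has $s$ cells. Counting constraints and cells gives, for $H\ne H'$,

$$\dim\mathcal C_H\ge s-3\cdot2^{-12}n^2\ge3s/4,\qquad\dim(\mathcal C_H\cap\mathcal C_{H'})\le s/4.\tag{8}$$

We claim that

$$\text{every }z\in\mathcal C\setminus\mathcal C_H\text{ has at least }\gamma:=\eta^2n^2/2\text{ ones outside }H\times H.\tag{9}$$

Call a line *outer* if its index is not in $H$. Outer lines avoid $H\times H$, and every cell outside $H\times H$ lies on at least two of them. So $z$ is nonzero on some outer line and has at least $\eta n$ ones there. Each of these ones lies on a second outer line. These second lines are distinct, and at least $\eta n/2$ of them are parallel. Each contains at least $\eta n$ ones, which proves (9).

Counting graphs of linear maps shows that there are at least $(n/16)^4=s^2$ choices of $H$. At least $s$ of them share a value $D$ of $\dim\mathcal C_H$. Keep $t=s/4$ of these, and put $M=|\mathcal C|/2^D\le2^{256s}$. Then $tM\le c$ and $4M+2\le c$.

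**Step 2: the sample and the networks.** A *site* is a pair $(H,z+\mathcal C_H)$, with $H$ one of the kept subspaces and $z\in\mathcal C$. There are $tM$ sites. A codeword *covers* a site if it belongs to the site's coset. Each codeword covers $t$ sites, and each site is covered by $2^D$ codewords.

Let $d=2n^2$, and index coordinates by pairs (cell, bit). The input of the site $(H,z+\mathcal C_H)$ has a one at (cell, bit) if the cell is outside $H\times H$ and $z$ takes that bit there. Its other entries are zero. This is well defined on cosets, and every such input has exactly $n^2-s$ ones.

Repeat each input $N$ times, where $N$ is the largest odd integer with $tMN\le m$. Note that $tMN\ge m/3$. Fill the rest of the sample with zero inputs, and give every example the label 1.

Take $\mathbf U^0=\mathbf I$, $\alpha=0$, $\mathbf V^0=0$, $\beta=\mathbf I$ and $\delta_j=\sqrt{5M}$. Then

$$P/\gamma\le d\sqrt{5M}\sqrt{tMN}/\gamma\lesssim M\sqrt{tN}.\tag{10}$$

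With $\mathbf U=\mathbf V=\mathbf I$, the network computes $\mathbf W\mathbf x$ on the sample. Given at most $4M$ codewords, define $\mathbf W$ as follows.

- Every entry of row 1 is $\gamma/(n^2-s)$.
- Each chosen codeword $z$ has a row whose entry at (cell, bit) is $\gamma/(n^2-s)-\mathbf 1\{z(\text{cell})\ne\text{bit}\}$.
- The remaining rows, of which there is at least one, are zero.

All entries lie in $[-1,1]$, so these parameters belong to $\Pi$. At every site, class 1 scores $\gamma$. By (9), the class of $z$ scores $\gamma$ if $z$ covers the site, and at most zero otherwise. The ramp loss is therefore one at covered sites and zero at the other sites. At the zero inputs it is constant.

**Step 3: fitting the signs.** Call a site *positive* if its $N$ Rademacher signs have positive sum. Sites are positive independently with probability $1/2$. Among the codewords that cover only positive sites, choose each independently with probability $2^{t-D}/3$. The expected number chosen is $M/3$.

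Let $Z$ count the chosen codewords that cover a fixed site with subspace $H$. Then $\mathbb EZ=1/3$. For independent uniform $z,z'$ in the site's coset, let $o$ be the number of sites covered by both. The difference $z-z'$ is uniform on $\mathcal C_H$, so (8) gives $\Pr(o\ge2)\le t2^{-s/2}$. Consequently,

$$\mathbb EZ(Z-1)\le\tfrac19\,\mathbb E\,2^{o}\le\tfrac19\big(2+2^tt\,2^{-s/2}\big)\le\tfrac13.$$

It follows that $\Pr(Z\ge1)\ge\mathbb EZ-\frac12\mathbb EZ(Z-1)\ge1/6$.

If more than $4M$ codewords are chosen, discard them all. By Markov's inequality this has probability at most $1/12$, so each site remains covered with probability at least $1/12$.

Only positive sites are covered. The absolute value of a site's sum of signs is independent of the whole selection, and its mean is at least $\sqrt{N/2}$ by (F3). Using (10),

$$m\,\mathcal R_S(\ell_\gamma\circ\mathcal F_\Pi)\ge\frac{tM}{12}\sqrt{\frac N2}\gtrsim\sqrt t\,\frac P\gamma\gtrsim\sqrt{\log c}\;\frac P\gamma.\qquad\square$$

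### A.7 Proof of Corollary 1

*Proof.* For the upper bound, apply Lemma 1 with $T=\{\mathbf X^\top u:\|u\|\le1\}$ and $r=\|\mathbf W^\top\varepsilon\|$. Here $b(T)\le\sqrt m$ and $\mathbb E_\varepsilon r^2=\|\mathbf W\|_F^2\le1$.

For the lower bound, use the construction of Appendix A.6 with row 1 set to zero. Then $\max(\mathbf W\mathbf x)$ equals $\gamma$ at covered sites and zero at all other sample points. Divide the inputs by $\sqrt d$ and $\mathbf W$ by $\sqrt{4Md}$ to meet the norm constraints. The Rademacher complexity is at least

$$\frac1m\cdot\frac{\gamma}{2d\sqrt M}\cdot\frac{tM}{12}\sqrt{\frac N2}\gtrsim\frac{\sqrt t\,\sqrt{tMN}}m\gtrsim\sqrt{\frac{\log c}m}.\qquad\square$$
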